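\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\KAB}{\overrightarrow{K}(X:Y||Z)}
\newcommand{\KBA}{\overleftarrow{K}(X:Y||Z)}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\er}{\mathord{?}}

\title{The Local Obstructions to Attaining Secret Key\\ at a Rate of the Conditional Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the secret key rate of a finite source $p_{XYZ}$ reaches $I(X:Y|Z)$, the rate available when Eve helps by announcing $Z$. Call $(x,y,z)$ an \emph{open triangle} if it has probability zero although each of its three pairs has positive probability. We show that a single open triangle forces the two-way key rate below $I(X:Y|Z)$. This contains both the one-way and the two-way support conditions of Chitambar, Fortescue and Hsieh. Our main result goes in the opposite direction. Suppose that $Z$ reaches Alice and Bob through independent erasure channels whose erasures Eve does not see. For all sufficiently small positive erasure probabilities, the key rate is exactly $I(X:Y|Z)$ if and only if $p_{XYZ}$ has no open triangle, and two messages then suffice. Consequently, a nonnegative array occurs, up to scale, inside some distribution with two-way rate $I(X:Y|Z)$ if and only if it has no open triangle, so no further array can be forbidden. For one-way communication, the arrays that occur are exactly those of the form $f(x,y)g(x,z)h(y,z)$. We also prove that deciding whether the one-way rate equals $I(X:Y|Z)$ is NP-hard.
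\end{abstract}

\section{Introduction}

In secret key distillation, Alice ($X$), Bob ($Y$) and an eavesdropper Eve ($Z$) observe many independent copies of a source $p_{XYZ}$. By talking over a public channel, Alice and Bob try to agree on a string about which Eve knows almost nothing. The best rate of doing so, $K(X:Y||Z)$, is at most $I(X:Y|Z)$ \cite{AC93,Mau93}. This bound becomes achievable if Eve cooperates by announcing $Z$, in which case one speaks of private key \cite{AC93,CN00}. Equality $K(X:Y||Z)=I(X:Y|Z)$ thus means that her cooperation is not needed.

Equality is known when the three variables form a Markov chain, and for products of such sources \cite{AC93}. Other classes are given in \cite{CFH15,CFH15b,AG25}. If only Alice speaks, the key rate has a single-letter formula.

\begin{lemma}[\cite{AC93}]\label{Lem:AC}
$\KAB=\max\,[I(S:Y|U)-I(S:Z|U)]$, where the maximum is over finite variables satisfying the Markov chain $SU-X-YZ$, and is attained.
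\end{lemma}

Chitambar, Fortescue and Hsieh \cite{CFH15} asked what structure a distribution must have for its key rate to be $I(X:Y|Z)$. They settled the case without communication (see also \cite{CFH18}), and they proved two necessary conditions on the support of $p_{XYZ}$. The first, their Theorem 2, comes from Lemma \ref{Lem:AC} and applies to one-way communication. The second, their Theorem 3, comes from the intrinsic information \cite{MW99}. It applies to two-way communication, but it needs a nesting hypothesis on the supports associated with two values of $Z$. The hypothesis can be omitted when $X$ and $Y$ are binary \cite[Proposition 1]{CFH15b}. Neither condition contains the other, and those authors suggested that tighter upper bounds might improve their results. One such bound is due to Gohari and Anantharam.

\begin{lemma}[\cite{GA10}; see also {\cite[Proposition 1]{AG25}}]\label{Lem:GA}
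For every finite variable $J$ jointly distributed with $XYZ$,
\[
K(X:Y||Z)\leq I(X:Y|J)+I(XY:J|Z).
\]
\end{lemma}

The aim of this paper is to find how far such necessary conditions can be taken. A short application of Lemma \ref{Lem:GA} replaces the two conditions by one stronger condition, which forbids a single configuration of zero and nonzero probabilities. We then give constructions showing that no other configuration can be forbidden, even if its numerical values are taken into account. Our results are as follows.

\begin{itemize}
\item If $p(x,y)p(x,z)p(y,z)>0$ and $p(x,y,z)=0$, then $K(X:Y||Z)<I(X:Y|Z)$, with an explicit gap (Theorem \ref{Thm:Triangle}). We call such a triple an open triangle. This removes the nesting hypothesis from the two-way condition of \cite{CFH15}, and it extends their one-way condition to two-way communication.

\item Let $Z$ be sent to Alice and Bob through independent erasure channels, with erasure probabilities $\alpha,\beta>0$ and with the erasures hidden from Eve. If there is no open triangle and $\alpha,\beta$ lie below explicit thresholds, two messages achieve exactly $I(X:Y|Z)$. If there is an open triangle, this rate is never achieved, and for fixed $\alpha\leq1/|\mc{X}|$ the deficit is $\Theta(\beta^2)$ as $\beta\to0$ (Theorem \ref{Thm:Help}).

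\item An array occurs inside a distribution with two-way rate $I(X:Y|Z)$ if and only if it has no open triangle (Corollary \ref{Cor:Local}). It occurs inside one with one-way rate $I(X:Y|Z)$ if and only if it has the form $f(x,y)g(x,z)h(y,z)$ (Theorem \ref{Thm:OneWay}).

\item It is NP-hard to decide whether $\KAB=I(X:Y|Z)$, even when this rate is known to be achievable from Bob to Alice. It is also NP-hard to decide whether a given support carries any such distribution (Theorem \ref{Thm:Hard}).
\end{itemize}

Section \ref{Sect:Defns} defines the key rates and the erasure model, and Section \ref{Sect:Patterns} introduces patterns and open triangles. The results are proved in Section \ref{Sect:Results}, with one construction left to the appendix. Section \ref{Sect:Conclusion} lists what remains open.

\section{Definitions}\label{Sect:Defns}

The alphabets $\mc{X},\mc{Y},\mc{Z}$ are finite, letters of probability zero are discarded, and logarithms are to base two. Marginal and conditional distributions of $p=p_{XYZ}$ are identified by their arguments.

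Alice, Bob and Eve hold $X^n$, $Y^n$ and $Z^n$, drawn i.i.d.\ from $p$. Alice and Bob may use private randomness, and they exchange public messages with transcript $M$. A rate $R$ is achievable if, for every $\epsilon>0$ and all large $n$, they can compute $K_A,K_B$ in a set $\mc{K}$ such that
\[
\Pr[K_A\neq K_B]<\epsilon,\qquad \log|\mc{K}|-H(K_A|Z^nM)<\epsilon,\qquad \log|\mc{K}|\geq nR.
\]
The supremum of achievable rates is $K(X:Y||Z)$. We write $\KAB$ if only Alice may speak and $\KBA$ if only Bob may. A \emph{two-message} protocol has one message from Alice followed by one from Bob. We call $p$ \emph{attaining} if $K(X:Y||Z)=I(X:Y|Z)$, and \emph{one-way attaining} if $\KAB=I(X:Y|Z)$.

We next describe an Eve whose help is lossy. Fix $0<\alpha,\beta<1$. Let $Z_A$ be the erasure symbol $\er$ with probability $\alpha$, and let $Z_A=Z$ otherwise. Define $Z_B$ in the same way with probability $\beta$. The two erasure events are independent of each other and of $XYZ$. The \emph{helped source} $p^{\alpha,\beta}$ is the distribution of
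\[
\hX=(X,Z_A),\qquad \hY=(Y,Z_B),\qquad Z.
\]
Eve still holds only $Z$. Given $Z$, the added variables are independent local randomness, so
\[
I(\hX:\hY|Z)=I(X:Y|Z).
\]

\section{Patterns and Open Triangles}\label{Sect:Patterns}

A \emph{pattern} is a nonnegative array $T$ on a finite set $A\times B\times C$ in which every letter takes part in some positive entry. It \emph{occurs} in $p$ if $A,B,C$ can be identified with subsets of $\mc{X},\mc{Y},\mc{Z}$ so that the restriction of $p$ is a positive multiple of $T$. By a \emph{local obstruction} we mean a pattern that occurs in no attaining distribution, and similarly in the one-way case.

A triple $(x,y,z)$ is an \emph{open triangle} of $T$ if, for some $x',y',z'$,
\[
T(x,y,z)=0\qquad\text{and}\qquad T(x',y,z)\,T(x,y',z)\,T(x,y,z')>0.
\]
For a distribution, this says that $p(x,y,z)=0$ while $p(x,y)p(x,z)p(y,z)>0$. We say that $T$ \emph{factorizes} if $T(x,y,z)=f(x,y)g(x,z)h(y,z)$ for some nonnegative $f,g,h$. For positive arrays this is the absence of three-factor interaction familiar from contingency tables.

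\begin{proposition}\label{Prop:Basic}
\begin{itemize}
\item[]
\item[(a)] Let $T$ occur in $p$. If $T$ has an open triangle, so does $p$. If $p$ factorizes, so does $T$.
\item[(b)] If $T$ factorizes, then it has no open triangle, and each of its $2\times2\times2$ subarrays satisfies
\begin{equation}\label{Eq:Binomial}
T_{000}T_{011}T_{101}T_{110}=T_{001}T_{010}T_{100}T_{111}.
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
Part (a) follows from the definitions. In (b), the three positive entries of an open triangle would make $f(x,y)$, $g(x,z)$ and $h(y,z)$ positive, and so $T(x,y,z)>0$. Each side of \eqref{Eq:Binomial} is the product of the same twelve values of $f$, $g$ and $h$.
\end{proof}

\section{Results}\label{Sect:Results}

\subsection{A Necessary Condition for Two-Way Communication}

The two-way condition in \cite{CFH15} is proved by mixing a little of one conditional distribution $p_{XY|Z=z'}$ into another. Lemma \ref{Lem:GA} lets us mix in a single entry, at a cost that is only linear in the mass moved.

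\begin{theorem}\label{Thm:Triangle}
Let $z\neq z'$, $p(x,z)p(y,z)>0$ and $p(x,y,z')>0$.
\begin{itemize}
\item[(a)] If $p$ is attaining, then
\begin{equation}\label{Eq:Ratio}
\frac{p(x,y|z)}{p(x|z)p(y|z)}\geq p(x|y,z')\,p(y|x,z').
\end{equation}
\item[(b)] If $p(x,y,z)=0$, then $I(X:Y|Z)-K(X:Y||Z)\geq\gamma>0$, where
\[
\gamma=\min\{\tfrac12p(x,y,z'),\,\tau\},\qquad \tau=\tfrac14\,p(z)p(x|z)p(y|z)\,p(x|y,z')p(y|x,z').
\]
\end{itemize}
In particular, an attaining distribution has no open triangle.
\end{theorem}
\begin{proof}
Write $a=p(x,z)$, $b=p(y,z)$, $c=p(z)$ and $d=p(x,y,z)$, and let $a',b',c',d'$ be the same quantities at $z'$. For $0\leq t<d'$, define $J_t$ as follows. On the event $XYZ=xyz'$, set $J_t=z$ with probability $t/d'$. In all other cases set $J_t=Z$. The function
\[
\Delta(t)=I(X:Y|J_t)+I(XY:J_t|Z)-I(X:Y|Z)
\]
is continuous and $\Delta(0)=0$. By Lemma \ref{Lem:GA}, $K(X:Y||Z)\leq I(X:Y|Z)+\Delta(t)$.

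Passing from $Z$ to $J_t$ adds $t$ to each of $a,b,c,d$ and subtracts $t$ from each of $a',b',c',d'$. No other term of the conditional mutual information changes. Hence, for $0<t<d'$,
\[
\frac{d}{dt}I(X:Y|J_t)=\log\frac{(d+t)(c+t)}{(a+t)(b+t)}-\log\frac{(d'-t)(c'-t)}{(a'-t)(b'-t)}.
\]
With $h_2$ the binary entropy, $I(XY:J_t|Z)=c'h_2(t/c')-d'h_2(t/d')$. Its derivative is $\log\frac{c'-t}{d'-t}$. Adding the two derivatives gives
\begin{equation}\label{Eq:Derivative}
\Delta'(t)=\log\frac{(d+t)(c+t)(a'-t)(b'-t)}{(a+t)(b+t)(d'-t)^2}.
\end{equation}
As $t\to0$, the fraction tends to the left side of \eqref{Eq:Ratio} divided by the right side. If \eqref{Eq:Ratio} fails, then $\Delta(t)<0$ for small $t>0$. This proves (a).

For (b), let $d=0$ and $t\leq d'/2$. Since $c\geq a$, we have $\frac{c+t}{a+t}\leq\frac ca$. The fraction in \eqref{Eq:Derivative} is therefore at most $4tca'b'/(abd'^2)=t/\tau$, and
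\[
\Delta(\gamma)\leq\int_0^\gamma\log\frac t\tau\,dt=\gamma\log\frac\gamma\tau-\gamma\log e\leq-\gamma.\qedhere
\]
\end{proof}

Both conditions of \cite{CFH15} are special cases. Their Theorem 3 assumes an open triangle together with the nesting hypothesis. Their Theorem 2 concerns distinct blocks $\mc{X}_i\times\mc{Y}_i$ and $\mc{X}_j\times\mc{Y}_j$ in the G\'acs--K\"orner decomposition of some $p_{XY|Z=z}$. It states that a one-way rate of $I(X:Y|Z)$ requires $p_{XY}(\mc{X}_i,\mc{Y}_j)=0$. Any $(x,y)\in\mc{X}_i\times\mc{Y}_j$ with $p(x,y)>0$ forms an open triangle with $z$, so the same requirement holds for the two-way rate. In particular, the distribution in Figure 3 of \cite{CFH15}, to which their two-way theorem does not apply, has $K(X:Y||Z)<I(X:Y|Z)$.

The condition is not sufficient. Deal three distinct cards at random, one to each party. There is no open triangle, but
\[
K(X:Y||Z)\leq I(X:Y)=\log\tfrac32<1=I(X:Y|Z).
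\]
We show next that every failure without an open triangle can be repaired by lossy help.

\subsection{Obtaining $I(X:Y|Z)$ with a Lossy Helper}

We use an identity from \cite{CFH15}. If $SU-X-YZ$, the chain rule gives
\begin{equation}\label{Eq:Deficit}
I(S:Y|U)-I(S:Z|U)=I(X:Y|Z)-I(U:Y|Z)-I(S:Z|YU)-I(X:Y|SUZ).
\end{equation}
It has the following two-message version, which is a case of the interactive lower bound in \cite{GA10}.

\begin{lemma}\label{Lem:Two}
If $V-X-YZ$ and $SU-YV-XZ$, then two messages achieve the rate
\[
I(X:Y|Z)-I(V:Y|Z)-I(U:X|ZV)-I(S:Z|XUV)-I(X:Y|SUVZ).
\]
\end{lemma}
\begin{proof}
Alice publishes $V^n$. The source is now $(XV,YV,ZV)$, whose conditional mutual information is $I(X:Y|ZV)=I(X:Y|Z)-I(V:Y|Z)$. Apply Lemma \ref{Lem:AC} and \eqref{Eq:Deficit} to this source, with Bob as the sender.
\end{proof}

For a distribution $p$, define
\[
m(x,y)=\max_{z:\,p(x,z)>0}p(y|x,z),\qquad \rho=\min_{p(x,y,z)>0}\frac{p(y|x,z)}{m(x,y)}\in(0,1].
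\]

\begin{theorem}\label{Thm:Help}
Let $0<\alpha,\beta<1$ satisfy $\alpha\leq1/|\mc{X}|$ and $\beta\leq\rho/(2|\mc{Y}|)$.
\begin{itemize}
\item[(a)] If $p$ has no open triangle, then $K(\hX:\hY||Z)=I(X:Y|Z)$, and two messages suffice.
\item[(b)] If $p$ has an open triangle, with $\gamma$ as in Theorem \ref{Thm:Triangle}, then
\[
\gamma\,\alpha^2\beta^2\;\leq\;I(X:Y|Z)-K(\hX:\hY||Z)\;\leq\;2|\mc{Y}|^2\alpha\beta^2.
\]
The first inequality holds for all $0<\alpha,\beta<1$.
\end{itemize}
\end{theorem}

Announcing the erasures would leave a fraction $\alpha\beta$ of the copies as unhelped copies of $p$. In our protocol, a party who did not receive $Z$ announces his or her own letter. A party who did receive $Z$ announces a decoy, chosen so that the announcement tells Eve nothing about $XY$. Bob also uses the frequency of his decoys to make his erasure independent of $Z$ from Alice's point of view. Open triangles are exactly what prevents this last step.

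\begin{proof}
\textbf{Converse.} If $(x,y,z)$ is an open triangle of $p$, then $((x,\er),(y,\er),z)$ is one of $p^{\alpha,\beta}$. In Theorem \ref{Thm:Triangle}(b), the entry at $z'$ is multiplied by $\alpha\beta$, and $\tau$ is multiplied by $\alpha^2\beta^2$. This gives the first inequality in (b).

\medskip\noindent
\textbf{Achievability.} We construct $V,U,S$ for the helped source and apply Lemma \ref{Lem:Two}. In the arguments of $p$, the letter $v$ denotes a value of $X$ and $u$ a value of $Y$. Square brackets denote indicators.

\emph{Alice's variable $V\in\mc{X}$.} If $Z_A=\er$, she sets $V=X$. Otherwise she sets $V=v$ with probability
\[
\frac{1/|\mc{X}|-\alpha[v=X]}{1-\alpha}.
\]
Averaging over her erasure shows that $V$ is uniform and independent of $(X,\hY,Z)$. Thus
\begin{equation}\label{Eq:Zero1}
I(V:\hY|Z)=0.
\end{equation}

\emph{Bob's variable $U\in\mc{Y}\cup\{*\}$.} For $u\in\mc{Y}$, put
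\[
\mu(u|v,z)=
\begin{cases}
\dfrac{p(u|v,z)}{|\mc{Y}|\,m(v,u)}&\text{if }p(v,u,z)>0,\\[2mm]
\beta&\text{if }p(v,u,z)=0\text{ and }p(u,z)>0,\\
0&\text{if }p(u,z)=0.
\end{cases}
\]
The bound on $\beta$ gives $\beta\leq\mu(u|v,z)\leq1/|\mc{Y}|$ whenever $p(u,z)>0$. We complete $\mu(\cdot|v,z)$ to a probability distribution by placing the remaining mass on $*$.

If $Z_B=\er$, Bob sets $U=Y$. Otherwise he knows $Z$, and he sets $U=u$ with probability
\[
\frac{\mu(u|V,Z)-\beta[u=Y]}{1-\beta}.
\]
These numbers are nonnegative because $p(Y,Z)>0$. Averaging over his erasure shows that $U$ has law $\mu(\cdot|V,Z)$ given $(\hX,Y,Z,V)$. Thus
\begin{equation}\label{Eq:Zero2}
I(U:\hX|ZV)=0.
\end{equation}

\emph{Bob's variable $S$.} Consider the events
\[
E_{vuz}=\{Z_A=\er,\ V=v,\ U=u,\ Z=z\}.
\]
Let $\pi_{vuz}$ be the law of $Y$ given $E_{vuz}$ and $Z_B\neq\er$. If this condition has probability zero, choose the law arbitrarily.

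If $Z_B=\er$, Bob sets $S=\bot$. Otherwise $S$ is a list $(S_z)_{z\in\mc{Z}}$ of letters of $\mc{Y}$. He sets $S_Z=Y$ and draws each other entry $S_z$ independently from $\pi_{VUz}$. This list is the usual functional representation \cite{EGK11}, which Abin and Gohari \cite[Appendix A]{AG25} also use to reach $I(X:Y|Z)$ for a different class of sources.

We have $\hY=(U,\er)$ if $S=\bot$, and $\hY=(S_Z,Z)$ otherwise. Thus
\begin{equation}\label{Eq:Zero3}
I(\hX:\hY|SUVZ)=0.
\end{equation}

\emph{The remaining term.} The Markov chains of Lemma \ref{Lem:Two} hold by construction. By \eqref{Eq:Zero1}--\eqref{Eq:Zero3}, the rate achieved is $I(X:Y|Z)-I(S:Z|\hX UV)$. Outcomes with $Z_A\neq\er$ contribute nothing to the last term, because $\hX$ then determines $Z$. When $Z_A=\er$ we have $\hX=(V,\er)$. It remains to see, for fixed $(v,u)$, how the law of $S$ given $E_{vuz}$ depends on $z$.

Given $E_{vuz}$ and $Z_B\neq\er$, the true entry of the list has law $\pi_{vuz}$. The whole list then has the product law $\Pi_{vu}=\bigotimes_{z'}\pi_{vuz'}$, which does not depend on $z$. So the law of $S$ given $E_{vuz}$ is
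\begin{equation}\label{Eq:Law}
q\,\delta_\bot+(1-q)\,\Pi_{vu},\qquad q=\Pr[Z_B=\er\,|\,E_{vuz}].
\end{equation}
If $u=*$, then $q=0$ for every $z$ and there is no contribution. For $u\in\mc{Y}$,
\[
\Pr[E_{vuz}]=\alpha\,p(v,z)\,\mu(u|v,z),\qquad \Pr[E_{vuz},\,Z_B=\er]=\alpha\beta\,p(v,u,z).
\]
Whenever $\Pr[E_{vuz}]>0$, we therefore have
\[
q=\begin{cases}
q_{vu}:=\beta|\mc{Y}|\,m(v,u)&\text{if }p(v,u,z)>0,\\
0&\text{if }p(v,u,z)=0.
\end{cases}
\]
If $p(v,u)=0$, then again $q=0$ for every $z$. Suppose that $p(v,u)>0$. Since $\Pr[E_{vuz}]>0$ implies $p(v,z)p(u,z)>0$, the second case arises only when $(v,u,z)$ is an open triangle. If there are none, the law \eqref{Eq:Law} does not depend on $z$, and $I(S:Z|\hX UV)=0$. This proves (a).

For (b), recall that $I(S:Z)\leq\sum_z\Pr[Z=z]\,D(P_{S|z}\|Q)$ for every distribution $Q$. Apply this for each $(v,u)$ with $p(v,u)>0$, taking $Q$ to be the law \eqref{Eq:Law} with $q=q_{vu}$. The divergence vanishes except at open triangles, where it equals $-\log(1-q_{vu})$. This is at most $2\beta|\mc{Y}|$, since $q_{vu}\leq\beta|\mc{Y}|\leq\frac12$. At an open triangle, $\Pr[E_{vuz}]=\alpha\beta\,p(v,z)$. Hence
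\[
I(S:Z|\hX UV)\leq\sum_{(v,u,z)\text{ open}}\alpha\beta\,p(v,z)\cdot2\beta|\mc{Y}|\leq2|\mc{Y}|^2\alpha\beta^2.\qedhere
\]
\end{proof}

\begin{remark}
The intrinsic information does not detect the gap in (b). Suppose that $\alpha+\beta\leq1$ and $\hX\hY-Z-J$. Then
\[
I(\hX:\hY|J)-I(\hX:\hY|Z)\geq H(Z|J)-H(Z|\hX J)-H(Z|\hY J)\geq(1-\alpha-\beta)H(Z|J)\geq0.
\]
So no processing of $Z$ lowers the conditional mutual information, whether or not $p$ has an open triangle.
\end{remark}

We can now identify all local obstructions for two-way communication.

\begin{corollary}\label{Cor:Local}
A pattern occurs in some attaining distribution if and only if it has no open triangle. When it does, the distribution can be chosen so that two messages suffice.
\end{corollary}
\begin{proof}
Necessity follows from Theorem \ref{Thm:Triangle} and Proposition \ref{Prop:Basic}(a). Conversely, normalize the pattern to a distribution $p$ and apply Theorem \ref{Thm:Help}(a). The restriction of $p^{\alpha,\beta}$ to the letters $(x,\er)$ and $(y,\er)$ is $\alpha\beta p$.
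\end{proof}

The helped source has zero entries, so one might hope for further local obstructions among strictly positive distributions. The next proposition, proved in the appendix, shows that there are none.

\begin{proposition}\label{Prop:Positive}
Every strictly positive pattern occurs in a strictly positive distribution for which two messages achieve $I(X:Y|Z)$.
\end{proposition}

\subsection{Local Obstructions for One-Way Communication}

By Lemma \ref{Lem:AC} and \eqref{Eq:Deficit}, a distribution is one-way attaining if and only if there are variables $S,U$ with
\begin{equation}\label{Eq:Chains}
SU-X-YZ,\qquad X-SUZ-Y,\qquad U-Z-Y,\qquad S-YU-Z.
\end{equation}
This is Lemma 4 of \cite{CFH15}. The last two chains give
\begin{equation}\label{Eq:Product}
p(s,u,y,z)=p(y,z)\,p(u|z)\,p(s|u,y),
\end{equation}
where we set $p(s|u,y)=0$ if $p(u,y)=0$. The first two give
\begin{equation}\label{Eq:Same}
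p(y|x,z)=p(y|x,s,u,z)=p(y|s,u,z)\qquad\text{whenever }p(s,u|x)\,p(x,z)>0.
\end{equation}
These equations constrain the values of $p$ as well as its support.

\begin{theorem}\label{Thm:OneWay}
\begin{itemize}
\item[]
\item[(a)] If $p$ is one-way attaining, then there are nonnegative $f,g$ with
\begin{equation}\label{Eq:Factor}
p(x,y,z)=f(x,y)\,g(x,z)\,p(y,z).
\end{equation}
\item[(b)] A pattern occurs in some one-way attaining distribution if and only if it factorizes.
\item[(c)] Let $p$ be strictly positive. If it has the form \eqref{Eq:Factor}, then $p^{\alpha,\beta}$ is one-way attaining for all sufficiently small $\alpha$ and all $\beta$. Otherwise it is one-way attaining for no $0<\alpha,\beta<1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) For each $x$, fix a pair $(s,u)$ with $p(s,u|x)>0$. If $p(x,z)>0$, then \eqref{Eq:Same} and \eqref{Eq:Product} give
\[
p(x,y,z)=p(s|u,y)\cdot\frac{p(x,z)\,p(u|z)}{p(s,u,z)}\cdot p(y,z).
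\]
Take the first factor as $f(x,y)$ and the second as $g(x,z)$. If $p(x,z)=0$, put $g(x,z)=0$.

(b) Necessity follows from (a) and Proposition \ref{Prop:Basic}(a). Conversely, let $T=fgh$ on $A\times B\times C$. Multiply each factor by a positive constant so that $f\leq1$, $\sum_xg(x,z)\leq1$ for all $z$, and $h$ is a probability distribution. Draw $(Y,Z)$ from $h$. Let $U=x\in A$ with probability $g(x,Z)$, and let $U=*$ with the remaining probability. Let $S$ be a bit that equals one with probability $f(U,Y)$, where $f(*,y)=0$. Give Alice $X=(U,S)$. All the chains \eqref{Eq:Chains} hold, and $T$ occurs on Alice's letters $(x,1)$.

(c) If $p^{\alpha,\beta}$ is one-way attaining, apply (a) to it and restrict to the letters $(x,\er)$ and $(y,\er)$. This shows that $p$ has the form \eqref{Eq:Factor}.

Conversely, suppose that $p(x|y,z)=f(x,y)g(x,z)>0$. Fix $z_0$ and absorb $g(x,z_0)$ into $f$, so that $\sum_xf(x,y)=1$ for all $y$. Put $S=X$, and let $U$ take values in the disjoint union of $\mc{X}$ and $\mc{Z}$. If $Z_A=\er$, Alice sets $U=X$. Otherwise she picks each $u\in\mc{X}\setminus\{X\}$ with probability $\frac{\alpha\,g(u,Z)}{(1-\alpha)\,g(X,Z)}$, and she sets $U=Z$ with the remaining probability. This is possible for small $\alpha$. For all $x,u\in\mc{X}$,
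\[
\Pr[S=x,\,U=u\,|\,\hY,Z]=\alpha\,f(x,Y)\,g(u,Z).
\]
Summing over $x$ gives $U-Z-\hY$. Given $\hY$, $Z$ and a value of $U$ in $\mc{X}$, the law of $S$ is $f(\cdot,Y)$. Every other value of $U$ determines $Z$. Hence $S-\hY U-Z$. Finally, $Z_A=\er$ exactly when $U=S$, so $SUZ$ determines $\hX$. Thus \eqref{Eq:Chains} holds for the helped source.
\end{proof}

If all three alphabets have at least two letters, then \eqref{Eq:Binomial} fails for almost every $p$. Apply Theorem \ref{Thm:OneWay} in both directions and compare with Theorem \ref{Thm:Help}. For almost every $p$ and all sufficiently small $\alpha,\beta$, the helped source reaches $I(X:Y|Z)$ with two messages, but not with one message in either direction.

\begin{example}[The order of the erasure threshold]
Let $X,Y,Z$ be bits. Give $(0,0,0)$ weight $\eta\in(0,1)$, give the other seven triples weight one, and normalize. Here $\rho=2\eta/(1+\eta)\geq\eta$. Fix $\alpha=\frac12$. By Theorem \ref{Thm:Help}, the helped source is attaining for $\beta\leq\eta/4$. On the other hand, \eqref{Eq:Ratio} at the letters $(0,\er),(0,\er)$, with $z=0$ and $z'=1$, requires
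\[
\frac\beta8\leq\frac{\eta(3+\eta)}{(1+\eta)^2}\leq3\eta.
\]
So the source is not attaining for $\beta>24\eta$, and the linear dependence on $\rho$ in Theorem \ref{Thm:Help} cannot be improved in general. Since \eqref{Eq:Binomial} fails, no $\beta>0$ allows $I(X:Y|Z)$ to be reached one-way.
\end{example}

\subsection{The Complexity of Optimal One-Way Distillation}

One may still ask whether some efficient test of the whole distribution completes the one-way condition to an exact criterion. This is impossible unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{Thm:Hard}
From a graph $G$ with at least one edge, one can compute in polynomial time a table of rational probabilities $p_G$ with the following properties.
\begin{itemize}
\item[(a)] It satisfies $Y-X-Z$, and so $\KBA=I(X:Y|Z)$. It also has the form \eqref{Eq:Factor}.
\item[(b)] If $G$ is $3$-colorable, then $p_G$ is one-way attaining.
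\item[(c)] If $G$ is not $3$-colorable, then no distribution with the same support as $p_G$ is one-way attaining.
\end{itemize}
Hence it is NP-hard to decide whether a distribution is one-way attaining, and whether a given set is the support of such a distribution.
\end{theorem}
\begin{proof}
The last sentence follows from (b), (c) and the NP-hardness of $3$-colorability \cite{GJS76}.

\emph{Construction.} Eve's letters are $0$ and the pairs $(v,i)$, where $v$ is a vertex and $i\in\{1,2,3\}$ is a color. For an edge $e$, let $C_e$ be the set of six proper colorings of its endpoints. For $c\in C_e$, put
\[
L(e,c)=\{0\}\cup\{(v,c(v)):v\in e\}.
\]
For $c\in C_e\cup\{*\}$, define
\[
w(e,c,z)=\begin{cases}
1&\text{if }c\in C_e\text{ and }z\in L(e,c),\\
1&\text{if }c\in C_e\text{ and }z=(v,i)\text{ with }v\notin e,\\
4&\text{if }c=*\text{ and }z=(v,i)\text{ with }v\in e,\\
0&\text{otherwise.}
\end{cases}
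\]
Exactly two members of $C_e$ assign a given color to a given endpoint. Hence $\sum_cw(e,c,z)=6$ for all $e$ and $z$.

Choose $e$, $Z$ and a string $\sigma$ of seven bits independently and uniformly, and index the bits by $C_e\cup\{*\}$. Choose $c$ with probability $w(e,c,Z)/6$. Alice and Bob receive
\[
X=(e,c,\sigma_c,\widetilde Z),\qquad Y=(e,\sigma),
\]
where $\widetilde Z=\er$ if $c\in C_e$ and $Z\in L(e,c)$, and $\widetilde Z=Z$ otherwise. All alphabets have polynomial size.

(a) Given $X$ and $Z$, the six bits of $\sigma$ that Alice does not see are uniform. Hence $Y-X-Z$, and Bob achieves $I(X:Y|Z)$ by taking $S=Y$ and $U$ constant. Also $p(x,y,z)=p(y|x)p(x,z)$ and $p(y,z)$ is a positive constant, which gives \eqref{Eq:Factor}.

(b) Let $\Psi$ consist of the six colorings obtained from one proper coloring by permuting the colors. For each edge $e$, restriction to $e$ is a bijection from $\Psi$ to $C_e$. For $\psi\in\Psi$, let $L(\psi)$ consist of $0$ and all the pairs $(v,\psi(v))$.

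Alice sets $U=\psi$ if $c=\psi|_e$ and $Z\in L(\psi)$. If there is no such $\psi$, she sets $U=Z$. She can compute $U$ from $X$, since $\widetilde Z=\er$ implies that the first case holds. Put $S=(e,c,\sigma_c)$.

The first chain in \eqref{Eq:Chains} holds because $SU$ is a function of $X$. The second holds because $X$ is a function of $SZ$. The third holds because $\Pr[U=\psi\,|\,y,z]=\frac16[z\in L(\psi)]$, with the remaining probability on $U=z$. For the fourth, $U=\psi$ and $Y$ together determine $S$, while every other value of $U$ determines $Z$.

(c) Let $p$ have the same support as $p_G$, and let $S,U$ satisfy \eqref{Eq:Chains}. We construct a proper coloring. Note that $p(y,z)>0$ for all $y,z$. Choose $u$ with $\Pr[U=u|Z=0]>0$, and put
\[
L=\{z:p(u|z)>0\}.
\]
Fix an edge $e$ and a letter $y=(e,\sigma)$, and choose $s$ with $p(s|u,y)>0$. By \eqref{Eq:Product}, the support of $YZ$ given $(s,u)$ is a product set $R\times L$ with $y\in R$.

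Let $A=\{x:p(s,u|x)>0\}$. Take any $x=(e',c,b,\tilde z)\in A$ and any $z$ with $p(x,z)>0$. By \eqref{Eq:Same}, the support of $Y$ given $(x,z)$ is $R$. By construction, that support is $\{(e',\sigma'):\sigma'_c=b\}$, and this set determines $(e',c,b)$. So all letters of $A$ have first component $e$, and they have a common second component $c_e$.

The set $L$ is the union, over $x\in A$, of the supports of $Z$ given $x$. Hence $w(e,c_e,z)>0$ for all $z\in L$. Since $0\in L$, we have $c_e\neq*$, and $A$ contains a letter with $\tilde z=\er$. That letter gives $L\supseteq L(e,c_e)$. Therefore, for each endpoint $v$ of $e$, the only pair $(v,i)$ in $L$ is $(v,c_e(v))$.

The set $L$ does not depend on $e$. The proper colorings $c_e$ of the individual edges thus agree at shared vertices, and $G$ is $3$-colorable.
\end{proof}

\section{Conclusion}\label{Sect:Conclusion}

We have determined which patterns can occur in a distribution whose key rate is $I(X:Y|Z)$. For one-way communication they are the patterns that factorize, and for two-way communication they are those without an open triangle. Two messages already realize every pattern that unlimited interaction does. The triangle condition also has an operational meaning: it holds exactly when Eve's help can be subject to some independent hidden erasures, at both Alice and Bob, with no loss of key.

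We have not characterized the attaining distributions themselves. By Corollary \ref{Cor:Local}, such a characterization cannot consist of forbidden patterns alone. Our hardness result concerns only one-way communication, and we do not know whether a similar reduction works for two-way attainment. Finally, the bounds in Theorem \ref{Thm:Help}(b) have the same order in $\beta$ but not in $\alpha$. For $\alpha=\beta\to0$ they place the deficit between orders $\beta^4$ and $\beta^3$, and we leave its exact order open.

\section{Appendix}

\subsection{Proof of Proposition \ref{Prop:Positive}}

Let $T>0$ on $A\times B\times C$. Scale it so that $\sum_{v,y}T(v,y,z)<1$ for every $z$, and put $\theta=\frac12\min T$.

Let $Z$ be uniform on $C$. Alice holds $X=(V,W)$, where $V$ is uniform on $A$ and independent of $WZ$. The variable $W\in C\cup\{*\}$ is a noisy copy of $Z$, with transition probabilities $N(w|z)=\eta$ for $w\neq z$ and $N(z|z)=1-|C|\eta$. For small $\eta>0$ there are numbers $f(v,w,y)\in(0,1)$ with
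\begin{equation}\label{Eq:System}
f(v,*,y)=\tfrac12,\qquad\sum_wN(w|z)f(v,w,y)=\frac{\theta}{T(v,y,z)}\quad\text{for all }z.
\end{equation}
Indeed, for fixed $(v,y)$ this is a square linear system in the unknowns indexed by $w\in C$. At $\eta=0$ its matrix is the identity and its solution has all entries in $(0,\frac12]$. The claim follows by continuity.

Bob's alphabet is the disjoint union of $B$, $A\times B$ and $\{\infty\}$. Given $(V,W,Z)=(v,w,z)$, his letter is
\[
\begin{array}{lll}
y&\text{with probability}&f(v,w,y)\,T(v,y,z),\\[1mm]
(v,y)&\text{with probability}&(1-f(v,w,y))\,T(v,y,z),\\[1mm]
(v',y),\ v'\neq v,&\text{with probability}&T(v',y,z)-\theta,\\[1mm]
\infty&\text{with probability}&1-\sum_{v',y}T(v',y,z)+(|A|-1)|B|\theta.
\end{array}
\]
These numbers are positive and sum to one, so the source is strictly positive. The probability of $((v,*),y,z)$ is $\eta\,T(v,y,z)/(2|A||C|)$, so $T$ occurs in it.

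We apply Lemma \ref{Lem:Two} with this $V$ and with $S=Y$. Given $V=v$, Bob obtains $U$ from his letter by merging $y$ with $(v,y)$, for each $y\in B$. All four losses vanish:
\begin{itemize}
\item By \eqref{Eq:System}, given $(v,z)$ each letter $y\in B$ has probability $\theta$. Each letter $(v',y)$ has probability $T(v',y,z)-\theta$, whether or not $v'=v$. Hence $I(V:Y|Z)=0$.
\item The merged letter $\{y,(v,y)\}$ has probability $T(v,y,z)$, and the probabilities of the unmerged letters do not involve $w$. Hence $I(U:X|ZV)=0$.
\item Within a merged letter, $y$ has conditional probability $f(v,w,y)$, which does not involve $z$. Hence $I(S:Z|XUV)=0$.
\item Since $S=Y$, we have $I(X:Y|SUVZ)=0$.
\end{itemize}
Two messages therefore achieve $I(X:Y|Z)$. \qed

\end{document}
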